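\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\Best}{\textsc{Best}}

\title{$k$-Player Nash and Nonsymmetric Bargaining Games:\\
Strongly Polynomial Algorithms Beyond Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazirani showed that a 2-player bargaining game with linear constraints can be solved in polynomial time using an LP solver, and in strongly polynomial time if its coefficients are small. We remove both restrictions. For every fixed $k$, every linear $k$-player game can be solved exactly with a number of arithmetic operations and LP calls that is polynomial in the dimensions alone. The solver is a black box and sees only rational data, although the solution may be irrational. With the recent algorithms for linear programming, all these games are therefore solvable in strongly polynomial time. The same holds for any number of players if the feasible set has bounded dimension. The method applies to any differentiable, strictly concave objective that can be maximized over explicit polytopes of that dimension.
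\end{abstract}

\section{Introduction}

Linear bargaining games change character between two players and three. With two players the solution is always rational. With three it can be irrational, even when the players are only sharing flow on a path with two edges. Exact algorithms for these games, and for the related market equilibria, have mostly kept to the rational side of this line.

Extending an algorithm of Chakrabarty, Devanur and Vazirani \cite{CDV}, Vazirani \cite{Vaz} proved that every game in LNB2, the class of linear 2-player games, has a rational solution that can be found in polynomial time using only an LP solver. His algorithm is a binary search whose length depends on the bit size of the coefficients. It is strongly polynomial for \emph{succinct} games, whose coefficients are small, and he asked which other games in LNB2 admit strongly polynomial algorithms. Linear programming has since been shown to be strongly polynomial \cite{OAI,LTF}. This speeds up each step of the binary search but does not reduce the number of steps.

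We show that neither succinctness nor rationality is needed. For every fixed $k$, a linear $k$-player game can be solved exactly by a strongly polynomial number of calls to a rational LP solver (Theorem~\ref{thm:games}), and hence in strongly polynomial time (Corollary~\ref{cor:sp}). In particular, the answer to Vazirani's question is all of LNB2. What has to be bounded is only the dimension $r$ of the feasible set. The number of players may grow, and the polyhedron that projects to the feasible set is arbitrary.

The logarithmic objective is not needed either. Theorem~\ref{thm:concave} reduces the maximization of any differentiable, strictly concave function of $r$ linear forms over a polytope to linear programming and to problems over explicit polytopes in $\R^r$.

Both results rest on a new search procedure. Suppose the objective of an LP is an unknown real combination of $r$ given linear forms, and we may only ask which of two points it prefers. We find an optimal vertex with strongly polynomially many questions and LP calls (Theorem~\ref{thm:hidden}). The procedure keeps upper bounds on the coordinates of the optimum. It repeatedly guesses that the bounds which have fallen most will fall much further. We prove that such a guess succeeds often at every scale, and that there are few scales.

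The closest earlier work is multidimensional parametric search, developed from Megiddo's method \cite{Meg} by Cohen and Megiddo \cite{CM}, Norton, Plotkin and Tardos \cite{NPT}, and Toledo \cite{Tol}. We borrow from it the recursion on hyperplane sections. That method simulates an algorithm on unknown parameters, and requires its comparisons to be signs of affine functions, or of low-degree polynomials, in those parameters. A strongly polynomial bound does not by itself give this property, and our search never looks inside the solver. Strongly polynomial algorithms are also known for certain separable convex flow problems, including linear Fisher markets \cite{Vegh}, and for separable convex quadratic programs with small constraint coefficients \cite{CLM}. These problems have rational solutions. We know of no earlier strongly polynomial bound for general linear 3-player games.

Two further ideas come from elsewhere. Tracking the maximum of each coordinate over a shrinking region follows the max central path of Allamigeon et al.\ \cite{ADLNV}. Lemma~\ref{lem:scales}, which bounds the number of scales, is a variant of the polynomial counting bound on dissociated sets of minors in \cite{OAI} (see \cite[Section 4.2]{LTF}). An additive precursor is Goemans' lemma, used by Radzik \cite{Rad}. We include a proof of the form we need.

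The exponent of our bound is $O(r^2)$, and we have not tried to make it small. We leave open whether it can be made independent of $r$.

\section{Nash and Nonsymmetric Bargaining Games}

A $k$-player bargaining game is given by a compact convex \emph{feasible set} $\CN\subseteq\R^k_+$ of utility vectors, a \emph{disagreement point} $c$, and positive integer \emph{clouts} $w_1,\dots,w_k$. It is \emph{feasible} if some $v\in\CN$ exceeds $c$ in every coordinate. Its \emph{solution} is then the unique maximizer of $\sum_i w_i\log(v_i-c_i)$ over $\CN$. Nash \cite{Nash} characterized this point axiomatically for equal clouts, and Kalai \cite{Kal} did so in general.

\section{The Classes LNB$k$ and LNB$[r]$}

A game is \emph{linear} if it is given by a program with rational data of the form
\begin{equation}\label{eq:game}
\text{maximize }\ \sum_{i=1}^k w_i\log(v_i-c_i)\qquad
\text{subject to }\ A_0x+\sum_{i=1}^k b_iv_i\le e_0,\quad v\ge0,\quad x\ge0.
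\end{equation}
Its feasible set is the projection of the constraint polyhedron onto $v$. Let LNB$k$ be the class of linear $k$-player games. Let LNB$[r]$ be the class of linear games, with any number of players, whose feasible set has dimension at most $r$. Thus $\mathrm{LNB}k\subseteq\mathrm{LNB}[k]$.

To \emph{solve a game exactly} is to decide whether it is feasible and, if so, to output the following.
\begin{itemize}
\item For each player $i$, a nonzero rational polynomial having the solution value $v_i$ as a root, together with the signs of its derivatives at $v_i$. These signs identify the root.
\item A rational affine map that sends the solution $v$ to an $x$ such that $(x,v)$ satisfies the constraints of \eqref{eq:game}.
\end{itemize}

An algorithm is \emph{strongly polynomial given an LP solver} if two conditions hold. First, the number of arithmetic operations, comparisons and solver calls, and the dimensions of each LP, are polynomial in the number of input numbers. Second, all numbers that occur, including the LP data, are rationals whose length is polynomial in the length of the input. It is \emph{strongly polynomial} if it makes no solver calls. Over a polytope we may assume that the solver returns a vertex, by optimizing the coordinates lexicographically.

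We use two results from the literature. The first is needed only for Corollary~\ref{cor:sp}.

\begin{theorem}[{\cite{OAI}; \cite[Theorem 1]{LTF}}]\label{thm:lp}
Linear programming has a deterministic strongly polynomial algorithm.
\end{theorem}

\begin{theorem}[{\cite{Ren}; \cite[Chapter 14]{BPR}}]\label{thm:qe}
For first-order formulas over the reals with a fixed number of variables and densely written rational polynomials, deciding sentences and eliminating quantifiers take strongly polynomial time.
\end{theorem}

\section{Some Representative Games}

\subsection{Flow games}
Each of $k$ players has a source and a sink in a common capacitated network, and her utility is the flow she delivers. For $k=2$ this is the game DG2 of \cite{Vaz}. For $k=3$ rationality fails \cite{JV}. For example, the constraints $v_1+v_3\le1$ and $v_2+v_3\le2$, with $c=0$ and equal clouts, give $v_3=1-1/\sqrt3$. If the edges lose arbitrary rational fractions of their flow, succinctness fails too, but the game remains in LNB$k$.

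\subsection{Public goods games}
A linear technology, with any number of activities and resource constraints, produces $r$ public goods. Each player values the goods by her own linear function. The game lies in LNB$[r]$ however many players there are.

\section{The Feasible Polytope and Some Basic Procedures}\label{sec:proc}

A \emph{standard instance} is a nonempty polytope and a linear map, both rational:
\[
X=\{x\in\R^n: Ax=b,\ x\ge0\},\qquad U:\R^n\to\R^r .
\]
From now on $\CN=UX$. We delete redundant equations, so that $A$ has at most $n$ rows, and add variables fixed to zero if necessary, so that $n>r$.

Any nonempty polytope with an affine map to $\R^r$ can be put in this form. Subtract from each variable its minimum, add slack variables, and add a variable fixed to 1 to absorb the constants.

\begin{lemma}\label{lem:std}
The following takes strongly polynomial time given an LP solver. For a game in LNB$[r]$, decide feasibility. If the game is feasible, compute a standard instance in which $U$ has at most $r$ rows, and affine functions $y_1,\dots,y_k$ that are positive on $\CN$, such that:
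\begin{enumerate}
\item $W(t)=\sum_i w_i\log y_i(t)$ is strictly concave where all $y_i$ are positive;
\item if $t^*$ maximizes $W$ over $\CN$, the solution of the game is $v_i=c_i+y_i(t^*)$.
\end{enumerate}
Also compute an affine map taking each point of $X$ to a feasible point of \eqref{eq:game} with the corresponding utilities.
\end{lemma}

\begin{proof}
Maximize $\tau$ subject to the constraints of \eqref{eq:game} and $v_i\ge c_i+\tau$ for all $i$. The game is feasible iff the optimum exists and is positive. Let $\bar v$ attain it and let $v^*$ be the solution. First-order optimality gives
\[
\sum_i w_i\frac{\bar v_i-c_i}{v^*_i-c_i}\le\sum_i w_i .
\]
Hence $v_i^*-c_i\ge\tau w_i/\sum_l w_l>0$. Add these lower bounds as constraints.

With slack variables the polyhedron becomes $X_0=\{x\ge0:A'x=b'\}$, where the $v_i$ are among the coordinates. Use the solver to find the set $I$ of coordinates unbounded on $X_0$, and a vector $\bar x\ge0$ with $A'\bar x=0$ and support $I$. No $v_i$ lies in $I$. Let $I_0\subseteq I$ index a basis for the columns of $A'$ in $I$, and put
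\[
X_1=\{x: A'x=b',\ x_a\ge0\ (a\notin I),\ x_a=0\ (a\in I\setminus I_0)\}.
\]
The sets $X_0$ and $X_1$ have the same projection onto the coordinates outside $I$. In one direction, re-express the columns in $I$ through $I_0$. In the other, add a large multiple of $\bar x$. These coordinates are bounded and determine the rest on $X_1$, so $X_1$ is a polytope. A single multiple of $\bar x$, computable by LP, therefore maps all of $X_1$ into $X_0$.

Write $X_1$ in standard form as $X$. Its affine hull is found by testing which coordinates vanish on it. Gaussian elimination then gives at most $r$ utilities $t=Ux$ of which every $v_i-c_i$ is an affine function $y_i(t)$ on $X$. Each coordinate of $t$ is, up to a shift, one of the $y_i$, so $W$ is strictly concave.
\end{proof}

For the rest of this section and the next, we consider a hidden linear objective $\lambda\in\R^r$. A \emph{sign query} gives the sign of $\lambda\cdot\delta$ for a rational vector $\delta$ of our choice.

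Order the points $t\in\R^r$ lexicographically by $(\lambda\cdot t,t_1,\dots,t_r)$. One query compares two rational points. This total order is invariant under translation and positive scaling, so $\CN$ has a unique greatest point $t^*$, and it is a vertex of $\CN$. For $x,x'\in X$, write $x\succ x'$ if $Ux$ is greater than $Ux'$, and $x\succeq x'$ if it is greater or equal.

We construct an algorithm $\Best(X)$ that returns a vertex $x$ of $X$ with $Ux=t^*$. For the analysis, fix any $x^*\in X$ with $Ux^*=t^*$.

Let $V$ be the span of the rows of $A$ and $U$. For $h\in V$, the value $h\cdot x$ on $X$ is an affine function of $Ux$. So if $h$ is not constant on $X$, each nonempty \emph{section}
\[
X(h,\beta)=\{x\in X:h\cdot x=\beta\}
\]
has an image of smaller dimension than $\CN$. By induction on $\dim\CN$, we may call $\Best$ on sections. A \emph{vertex value} of $h$ is its value at a vertex of $X$.

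\subsection{Procedure 1: Given a bound, round it to a vertex value}

Let $h\in V$ be nonconstant on $X$, and let $\beta$ lie in its range. Compute $z=\Best(X(h,\beta))$. If $z$ is a vertex of $X$, set $\beta^-=\beta^+=\beta$. Otherwise $z$, being a vertex of the section, lies inside an edge $[p,q]$ of $X$ with $h\cdot p<\beta<h\cdot q$. The support of $z$ determines this edge. Set $\beta^-=h\cdot p$ and $\beta^+=h\cdot q$.

\begin{lemma}\label{lem:round}
If $h\cdot x^*\le\beta$, then $h\cdot x^*\le\beta^-$. If $h\cdot x^*\ge\beta$, then $h\cdot x^*\ge\beta^+$.
\end{lemma}

\begin{proof}
Only the second case of the procedure needs proof. Write $z=\mu p+(1-\mu)q$. We have $Up\ne Uq$, and after replacing $(h,\beta)$ by $(-h,-\beta)$ if necessary, we may assume $p\succ q$. Then $p\succ z$. It suffices to show $h\cdot x^*\le h\cdot p$.

If $h\cdot x^*\ge\beta$, the segment $[p,x^*]$ meets the section at a point $z'\succeq p\succ z$. If $h\cdot p<h\cdot x^*<\beta$, the segment $[x^*,q]$ meets the section at $z'=\mu'x^*+(1-\mu')q$ with $\mu'>\mu$, and then $z'\succeq\mu'p+(1-\mu')q\succ z$. Both contradict the choice of $z$.
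\end{proof}

\subsection{Procedure 2: Given $h$, narrow down $h\cdot x^*$}

The input is $h\in V$ and numbers $R>\eta>0$. Let $[\ell_0,\ell_1]$ be the range of $h$ on $X$. If this is a single point, return it.

Otherwise repeat the following while $I=[\ell_0,\ell_1]\cap[-2R,2R]$ has length greater than $\eta$. Let $\beta_1<\beta_2$ trisect $I$, and compute $z_i=\Best(X(h,\beta_i))$. If $z_1\succ z_2$, set $\ell_1\leftarrow\beta_2$; otherwise set $\ell_0\leftarrow\beta_1$.

Finally, apply Procedure 1 to both endpoints and return $[\ell_0^+,\ell_1^-]$.

\begin{lemma}\label{lem:narrow}
Procedure 2 makes $O(1+\log(R/\eta))$ recursive calls. The returned interval contains $h\cdot x^*$, and its endpoints are vertex values of $h$. If $|h\cdot x^*|\le R$, its length is at most $\eta$.
\end{lemma}

\begin{proof}
Each iteration multiplies the length of $I$ by $2/3$. Suppose $z_1\succ z_2$ but $h\cdot x^*>\beta_2$. Then $[z_1,x^*]$ meets $X(h,\beta_2)$ at a point $z'\succeq z_1\succ z_2$, which is impossible. The other update is symmetric, since $Uz_1\neq Uz_2$. Thus $h\cdot x^*\in[\ell_0,\ell_1]$ throughout, and Lemma~\ref{lem:round} preserves this in the final step.

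If $|h\cdot x^*|\le R$, the final $I$ contains $h\cdot x^*$ and has length at most $\eta<R$. It therefore contains neither $2R$ nor $-2R$, so it equals $[\ell_0,\ell_1]$.
\end{proof}

\subsection{Procedure 3: Given a guess, generate cuts}

Let $Y\subseteq X$ be a polytope containing $x^*$. A \emph{guess} for $Y$ is a vector $g\in\R^n_+$ such that every coordinate with $g_a=0$ vanishes on $Y$. It is \emph{correct} if $x^*\le g$. The procedure does not need to know whether its guess is correct.

Write $\|h\|_g=\max_a|h_a|g_a$. Perform Gauss--Jordan elimination on the rows of $A$ and $U$, one row at a time, discarding zero rows. In the current row $h$, pivot on a nonzero entry $h_e$ that maximizes $|h_e|g_e$. After normalization, $h_e=1$ and $\|h\|_g=g_e$. Clearing column $e$ from an earlier row $h'$ increases $\|h'\|_g$ by at most $|h'_e|g_e\le\|h'\|_g$. There are at most $n$ pivots, so we obtain a set $B$ of columns and a basis $(h^e)_{e\in B}$ of $V$ with
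\begin{equation}\label{eq:basis}
h^e_e=1,\qquad h^e_{e'}=0\quad(e'\in B\setminus\{e\}),\qquad \|h^e\|_g\le2^ng_e .
\end{equation}
For each $e\in B$ with $g_e>0$, run Procedure 2 on $h^e$ with $R=n2^ng_e$ and $\eta=g_e/(2n)$. Output the two inequalities saying that $h^e\cdot x$ lies in the returned interval. We call them \emph{cuts}.

To measure progress, choose $\lambda'\in\R^r$ whose unique maximizer over $\CN$ is the vertex $t^*$. LP duality gives $\pi$ with $s=A^{\mathsf T}\pi-U^{\mathsf T}\lambda'\ge0$ and $\pi\cdot b=\lambda'\cdot t^*$. Then $s\in V$, and $s\cdot x=\lambda'\cdot(t^*-Ux)$ on $X$. So for $x\in X$,
\begin{equation}\label{eq:s}
s\cdot x=0\iff Ux=t^* .
\end{equation}
Define $\Phi(g)=\max_a s_ag_a$. The vector $s$ is used only in the analysis.

\begin{lemma}\label{lem:cuts}
The point $x^*$ satisfies all the cuts. If $g$ is correct, then every $x\in Y$ satisfying the cuts has $s\cdot x\le\Phi(g)/2$.
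\end{lemma}

\begin{proof}
The first claim is part of Lemma~\ref{lem:narrow}. Let $g$ be correct. By \eqref{eq:basis}, $|h^e\cdot x^*|\le n2^ng_e$. So for $g_e>0$, Lemma~\ref{lem:narrow} gives
\[
|h^e\cdot(x-x^*)|\le g_e/(2n).
\]
This also holds if $g_e=0$, because $h^e$ is then supported on coordinates that vanish on $Y$. Since $s\in V$, we have $s=\sum_{e\in B}s_eh^e$. Therefore
\[
s\cdot x=s\cdot(x-x^*)\le\sum_{e\in B}s_eg_e/(2n)\le\Phi(g)/2.\qedhere
\]
\end{proof}

\section{Search with a Hidden Objective}

\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm $\Best(X)$.} Set $Y_1=X$. In round $j=1,2,\dots$:
\begin{enumerate}
\item If $UY_j$ is a single point $t$, return a vertex of $\{x\in X:Ux=t\}$.
\item Compute $u^j_a=\max\{x_a:x\in Y_j\}$ for each $a$. Let $F_j=\{a:u^j_a>0\}$.
\item List the guess $u^j$. In addition, for all $i,i'<j$ and all $e,e'\in F_j$, put
\[
Z=\Big\{a\in F_j:\frac{u^j_a}{u^i_a}\le\frac{u^j_e}{u^i_e}\Big\},\qquad
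\theta=\Big(\frac{u^j_{e'}}{u^{i'}_{e'}}\Big)^2,
\]
and list the guess $g$ with $g_a=\theta u^j_a$ for $a\in Z$ and $g_a=u^j_a$ for $a\notin Z$.
\item Run Procedure 3 on every listed guess. Add all the cuts to $Y_j$ to obtain $Y_{j+1}$.
\end{enumerate}}}

\medskip
By Lemma~\ref{lem:cuts}, $x^*\in Y_j$ for all $j$. Hence $u^1\ge u^2\ge\dots\ge x^*$, and the point $t$ in Step 1 is $t^*$. The set in Step 1 is a face of $X$, so the output is correct. It remains to bound the number of rounds.

Put $\Phi_j=\Phi(u^j)$. If round $j$ does not halt, then $\Phi_j>0$ by \eqref{eq:s}. Each $u^{j+1}_a$ is attained at some $x\in Y_{j+1}$, and $s_ax_a\le s\cdot x$. So Lemma~\ref{lem:cuts} gives
\begin{equation}\label{eq:progress}
\Phi_{j+1}\le\Phi(g)/2\qquad\text{for every correct guess $g$ listed in round $j$.}
\end{equation}
In particular, $\Phi_{j+1}\le\Phi_j/2$.

Let $\xi\in\R^N$, with $N=O(n^2)$, list the entries of $A$, $b$ and $U$. Call a number \emph{$d$-simple} if it equals $P(\xi)/Q(\xi)$, where $P$ and $Q$ are integer polynomials of degree at most $d$, each with coefficients of total absolute value at most $2^d$. The next lemma is the reason for the rounding in Procedure 1.

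\begin{lemma}\label{lem:simple}
There is $d=n^{O(1)}$, independent of $j$, such that the coefficients and right-hand sides of all cuts, and all the numbers $u^j_a$, are $d$-simple.
\end{lemma}

\begin{proof}
A product or quotient of two $d'$-simple numbers is $2d'$-simple. Taking the product of all denominators as a common denominator shows that a sum of $n$ such numbers is $n(d'+1)$-simple. In the same way, a determinant of order at most $n$ with such entries is $n^2(d'+1)$-simple.

By Cramer's rule, the entries of each $h^e$ and the coordinates of each vertex of $X$ are quotients of determinants in the input numbers. The guess affects only which determinants occur. The right-hand side of a cut is the inner product of some $h^e$ with a vertex of $X$. Finally, $u^j_a$ is a coordinate of a vertex of $Y_j$, so it is a quotient of two determinants of order $n$ formed from input numbers and cuts. The depth of this description does not depend on $j$.
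\end{proof}

The \emph{scale} of a number $\rho\ge2$ is the integer $\lfloor\log_2\log_2\rho\rfloor$.

\begin{lemma}\label{lem:scales}
For $N,d\ge2$, the $d$-simple numbers $\rho\ge2$ have $O(N\log(Nd))$ different scales.
\end{lemma}

\begin{proof}
Choose one number of each scale, in increasing order, and keep every second one. This gives $\rho_1\ge2$ and $\rho_{i+1}\ge\rho_i^2$. It suffices to bound the length $M$ of a finite such chain.

By induction, $\rho_i\ge2\prod_{l<i}\rho_l$. Hence the $2^M$ products $\prod_{i\in\gamma}\rho_i$, for $\gamma\subseteq\{1,\dots,M\}$ listed in binary order, at least double at each step. Their $2^{2^M}$ subset sums are therefore distinct.

Write $\rho_i=P_i(\xi)/Q_i(\xi)$. Multiplied by $\prod_iQ_i(\xi)$, each subset sum becomes the value at $\xi$ of an integer polynomial of degree at most $Md$, with coefficients at most $2^{M+Md}$ in absolute value. There are at most $(Md+1)^N$ monomials of such degree. Counting polynomials gives
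\[
2^M\le(M+Md+2)(Md+1)^N\le2(Md+1)^{N+1},
\]
so $M=O(N\log(Nd))$.
\end{proof}

By the last two lemmas, the ratios $u^i_a/u^j_a$ that are at least 2 have at most $S=O(n^2\log n)$ different scales.

\begin{lemma}\label{lem:rounds}
$\Best$ halts after $O(n^3S^2)$ rounds.
\end{lemma}

\begin{proof}
Suppose rounds $1,\dots,J$ do not halt. Some coordinate $a_0$ attains the maximum defining $\Phi_j$ in $M\ge J/n$ of them, say $j_1<\dots<j_M$. For $2\le l\le M$, put
\[
\rho_l=\frac{\Phi_{j_{l-1}}}{\Phi_{j_l}}=\frac{u^{j_{l-1}}_{a_0}}{u^{j_l}_{a_0}}\ge2 .
\]
The second expression shows that these ratios have at most $S$ scales. It also shows that $\theta=\rho_l^{-2}$ is one of the factors tried in round $j_l$, although the algorithm knows neither $s$ nor $a_0$.

Call $l$, with $2\le l<M$, \emph{slow} if $\rho_{l+1}<\rho_l^2$. If $l$ is not slow, then $\rho_{l+1}$ has a larger scale than $\rho_l$. So any $S$ consecutive indices in this range include a slow one. We show that, for each $\nu$, at most $8(n+1)^2$ slow indices $l$ have $\rho_l$ of scale $\nu$. This gives $M=O(n^2S^2)$ and proves the lemma.

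Suppose there are more. Put $\Lambda=2^{2^\nu}$, so that $\Lambda\le\rho_l<\Lambda^2$ for these indices. Take every eighth one and \emph{mark} its round $j_l$. More than $(n+1)^2$ rounds are marked, and $\Phi$ falls by a factor of at least $\Lambda^8$ from one marked round to the next. Define
\[
P_j=\{a:x^*_a>\Lambda^{-4}u^j_a\},\qquad C_j=\{a:s_au^j_a>\Lambda^{-4}\Phi_j\}.
\]
Thus $P_j$ holds the coordinates whose bounds cannot fall much further, and $C_j$ holds those whose bounds must fall for $\Phi$ to fall substantially.

The sets $P_j$ increase with $j$, so they take at most $n+1$ values. Hence some $n+2$ marked rounds have the same set $P_j$. Let $i$ be the first of them. The union of their sets $C_j$, taken in order, grows at most $n$ times. So one of them, $j=j_l>i$, has $C_j$ contained in the union of the sets of the earlier ones. Put
\[
Z=\{a\in F_j:u^j_a\le\Lambda^{-4}u^i_a\}.
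\]

First, $C_j\subseteq Z$. Indeed, each $a\in C_j$ lies in $F_j$, and in $C_{i'}$ for a marked round $i'$ with $i\le i'<j$. Then $s_a>0$ and
\[
s_au^j_a\le\Phi_j\le\Lambda^{-8}\Phi_{i'}<\Lambda^{-4}s_au^{i'}_a\le\Lambda^{-4}s_au^i_a .
\]
Since $C_j$ is nonempty, so is $Z$. Thus $Z$ is one of the sets of Step 3: take $e\in Z$ maximizing $u^j_e/u^i_e$. Round $j$ therefore lists the guess $g$ defined by $Z$ and $\theta=\rho_l^{-2}>\Lambda^{-4}$.

Second, $g$ is correct. If $a\in Z$, then $x^*_a\le u^j_a\le\Lambda^{-4}u^i_a$, so $a\notin P_i=P_j$. Hence $x^*_a\le\Lambda^{-4}u^j_a\le g_a$. If $a\notin Z$, then $g_a=u^j_a\ge x_a^*$.

Third, $\Phi(g)\le\theta\Phi_j$. If $a\in Z$, then $s_ag_a=\theta s_au^j_a\le\theta\Phi_j$. If $a\notin Z$, then $a\notin C_j$, so $s_ag_a\le\Lambda^{-4}\Phi_j\le\theta\Phi_j$.

Now \eqref{eq:progress} gives $\Phi_{j_{l+1}}\le\Phi_{j+1}\le\theta\Phi_j$. That is, $\rho_{l+1}\ge\rho_l^2$, contrary to $l$ being slow.
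\end{proof}

Round $j$ lists at most $j^2n^2+1$ guesses, and each causes $O(n^2)$ recursive calls. So one call of $\Best$ makes $n^{O(1)}$ recursive calls, and uses $n^{O(1)}$ other operations, queries and LPs. Every recursive call has the same $n$ and a smaller $\dim\CN$, so the depth is at most $r$.

If the input to a call has length $L$, the cuts and the $u^j_a$ have length $n^{O(1)}L$ by Lemma~\ref{lem:simple}. The same bound holds for the guesses, for the entries in the elimination, which are quotients of minors, and for the trisection points, which arise from $O(n)$ trisections. Lengths thus grow by a factor $n^{O(1)}$ at each level of the recursion. We have proved:

\begin{theorem}\label{thm:hidden}
Given a standard instance and sign queries to $\lambda\in\R^r$, a vertex of $X$ maximizing $\lambda\cdot Ux$ can be found with $n^{O(r)}$ arithmetic operations, queries and LP calls. For fixed $r$, the algorithm is strongly polynomial given an LP solver.
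\end{theorem}

\section{Solving the Games}

\subsection{Locating a hidden point}

For $T\subseteq\{1,\dots,n\}$, let $X_T$ consist of the points of $X$ supported on $T$. If the columns of $\binom{A}{U}$ indexed by $T$ are linearly independent, call $K=UX_T$ a \emph{cell}. On a cell, the point $x\in X_T$ with $Ux=t$ is unique and is an affine function of $t$. Gaussian elimination gives this function, and a description of $K$ by $O(n)$ inequalities in $\R^r$.

\begin{lemma}\label{lem:locate}
Let $p\in\CN$ be an unknown point, and suppose we can query the sign of any rational affine function at $p$. Then a cell containing $p$ can be found with $n^{O(r)}$ operations, queries and LP calls. For fixed $r$, the algorithm is strongly polynomial given an LP solver.
\end{lemma}

\begin{proof}
By Farkas' lemma, $p\in UX_T$ iff
\[
\max\{\pi\cdot b+\sigma\cdot p\ :\ A_T^{\mathsf T}\pi+U_T^{\mathsf T}\sigma\le0,\ \ \|\pi\|_\infty\le1,\ \ \|\sigma\|_\infty\le1\}=0 .
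\]
The constraints define a known, nonempty polytope. The objective is the combination of the $r+1$ forms $(\pi\cdot b,\sigma)$ with hidden coefficients $\lambda=(1,p)$. Sign queries to $\lambda$ are exactly the queries we are allowed. So Theorem~\ref{thm:hidden} finds an optimal vertex, and one more query decides whether the maximum is zero.

Start with $T=\{1,\dots,n\}$, and delete each index in turn if $p\in UX_T$ remains true. The final $T$ is inclusion-minimal. Its columns are independent, since otherwise we could move along a kernel vector until another coordinate vanished.
\end{proof}

\subsection{Maximizing a concave function}

Let $W$ be differentiable and strictly concave on an open convex set containing $\CN$. A \emph{local oracle} for $W$ receives a nonempty polytope $K\subseteq\CN$, given by $O(n)$ rational inequalities in $\R^r$. With $p$ the maximizer of $W$ on $K$, it returns on request the sign of
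\begin{equation}\label{eq:oracle}
\ell(p),\qquad \nabla W(p)\cdot\delta,\qquad\text{or}\qquad\nabla W(p)\cdot(q-p),
\end{equation}
for a rational affine function $\ell$ or rational vectors $\delta,q$. We make no algebraic assumption on $W$.

\begin{theorem}\label{thm:concave}
A cell containing the maximizer of $W$ over $\CN$ can be found with $n^{O(r^2)}$ arithmetic operations, local oracle calls and LP calls. For fixed $r$, the algorithm is strongly polynomial given an LP solver and the oracle.
\end{theorem}

\begin{proof}
We use induction on $\dim\CN$. Let $t^*$ now denote the maximizer of $W$. Run Lemma~\ref{lem:locate} with $t^*$ as the unknown point. We must determine the sign of $\ell(t^*)$ for each affine function $\ell$ that it asks about.

Compute the range of $\ell$ on $\CN$. If $\ell$ is constant on $\CN$ or has no zero there, the sign is known. This covers the case $\dim\CN=0$. Otherwise $X'=\{x\in X:\ell(Ux)=0\}$ is nonempty and $\dim UX'<\dim\CN$. Recursively find a cell $K'$ of $X'$ containing the maximizer $p$ of $W$ over $UX'$. Then $p$ is also the maximizer on $K'$, so the oracle answers sign queries to $\lambda=\nabla W(p)$. By Theorem~\ref{thm:hidden}, we find a rational $q\in\CN$ maximizing $\lambda\cdot q$. Ask the oracle for the sign of $\lambda\cdot(q-p)$.

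If $\lambda\cdot(q-p)\le0$, then $p$ satisfies the first-order condition on all of $\CN$. So $t^*=p$ and $\ell(t^*)=0$.

If $\lambda\cdot(q-p)>0$, then $p$ is not the maximizer on $\CN$, and concavity gives $\lambda\cdot(t^*-p)\ge W(t^*)-W(p)>0$. Thus $\lambda\cdot(t-p)>0$ for every $t$ on the segment $[q,t^*]$. On the other hand, $\lambda\cdot(t-p)\le0$ on $UX'$. So $\ell$ has no zero on the segment, and $\ell(t^*)$ has the sign of $\ell(q)$.

There are at most $r$ levels of recursion. Each multiplies the number of steps, and the lengths of the numbers, by $n^{O(r)}$.
\end{proof}

\subsection{The bargaining objective}

Take the instance and the function $W=\sum_iw_i\log y_i$ given by Lemma~\ref{lem:std}. Put $G=\prod_iy_i$, which is positive on $\CN$. The components of $G\nabla W$ are polynomials of degree less than $k$ in at most $r$ variables. For fixed $r$ they can be expanded in strongly polynomial time.

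The maximizer of $W$ on a polytope $K\subseteq\CN$ is the unique $p$ satisfying
\begin{equation}\label{eq:formula}
p\in K\quad\text{and}\quad\forall t\ \big(t\in K\ \Rightarrow\ G(p)\nabla W(p)\cdot(t-p)\le0\big).
\end{equation}
This formula has at most $2r$ variables. After multiplication by $G(p)$, each quantity in \eqref{eq:oracle} is a polynomial in $p$. So Theorem~\ref{thm:qe} implements the local oracle in strongly polynomial time, and Theorem~\ref{thm:concave} gives a cell $K$ containing $t^*$.

For each player $i$, conjoin \eqref{eq:formula} for this $K$ with $z=c_i+y_i(p)$, and eliminate all variables but $z$. The resulting formula defines the single point $v_i$. One of its nonzero polynomials must vanish at $v_i$, since otherwise the formula would hold in a neighborhood of $v_i$. Further applications of Theorem~\ref{thm:qe} find this polynomial and the signs of its derivatives at $v_i$.

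The point $t^*$ consists of some of the coordinates of $v$. The affine map of the cell, followed by that of Lemma~\ref{lem:std}, gives the allocation. This establishes our main result.

\begin{theorem}\label{thm:games}
For every fixed $r$, the games in LNB$[r]$ can be solved exactly by an algorithm that is strongly polynomial given an LP solver. In particular, this holds for LNB$k$ for every fixed $k$, with arbitrary rational coefficients and disagreement point and arbitrary clouts.
\end{theorem}

Using the algorithm of Theorem~\ref{thm:lp} as the solver, we obtain:

\begin{corollary}\label{cor:sp}
For all fixed $r$ and $k$, the games in LNB$[r]$ and in LNB$k$ can be solved exactly in deterministic strongly polynomial time.
\end{corollary}

For $k=2$ the final cell is a polygon, possibly degenerate, with $O(n)$ sides. The solution is one of its vertices, or a point on an edge determined by a linear equation. So it is rational and can be output explicitly. Theorem~\ref{thm:games} and Corollary~\ref{cor:sp} therefore contain the theorems of \cite{Vaz} on LNB2 and on its succinct subclass.

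\begin{thebibliography}{99}\small

\bibitem{ADLNV} X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. V\'egh. Interior point methods are not worse than simplex. arXiv:2206.08810.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.

\bibitem{CDV} D. Chakrabarty, N. Devanur and V. V. Vazirani. New results on rationality and strongly polynomial time solvability in Eisenberg--Gale markets. WINE 2006.

\bibitem{CM} E. Cohen and N. Megiddo. Maximizing concave functions in fixed dimension. In \emph{Complexity in Numerical Optimization}, World Scientific, 1993.

\bibitem{CLM} B. Cui, H. Li and X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.

\bibitem{JV} K. Jain and V. V. Vazirani. Eisenberg--Gale markets: algorithms and structural properties. STOC 2007.

\bibitem{Kal} E. Kalai. Nonsymmetric Nash solutions and replications of 2-person bargaining. \emph{Int. J. Game Theory} 6, 1977.

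\bibitem{LTF} Y. Li, J. Tang and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

\bibitem{Meg} N. Megiddo. Combinatorial optimization with rational objective functions. \emph{Math. Oper. Res.} 4, 1979.

\bibitem{Nash} J. F. Nash. The bargaining problem. \emph{Econometrica} 18, 1950.

\bibitem{NPT} C. H. Norton, S. A. Plotkin and \'E. Tardos. Using separation algorithms in fixed dimension. \emph{J. Algorithms} 13, 1992.

\bibitem{OAI} OpenAI. Preprint giving a strongly polynomial algorithm for linear programming, 2026. Cited here as described in \cite{LTF}.

\bibitem{Rad} T. Radzik. Newton's method for fractional combinatorial optimization. FOCS 1992.

\bibitem{Ren} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I--III. \emph{J. Symbolic Comput.} 13, 1992.

\bibitem{Tol} S. Toledo. Maximizing non-linear concave functions in fixed dimension. FOCS 1992.

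\bibitem{Vaz} V. V. Vazirani. 2-player Nash and nonsymmetric bargaining games: algorithms and structural properties. arXiv:0908.1181, 2009.

\bibitem{Vegh} L. A. V\'egh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. \emph{SIAM J. Comput.} 45, 2016.

\end{thebibliography}
\end{document}
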